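# The inner-iteration cost of the inexact regularized Newton method under a local error bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many Hessian-vector products the inexact regularized Newton method needs near a possibly non-isolated minimizer, where its linear systems become arbitrarily ill-conditioned. We assume an $L$-Lipschitz Hessian, a local error bound and exact arithmetic. The regularization is $\gamma\|\nabla f\|^\sigma$ and the residual tolerance is $\kappa\|\nabla f\|^{1+\sigma}$.

For $\sigma<1$, with conjugate gradients or MINRES, the ill-conditioning costs nothing to leading order. If no system is solved beyond the target accuracy $\epsilon$, the total count is at most the optimal Chebyshev count for quadratics plus $O(\log\log(1/\epsilon))$, uniformly in the dimension. This fails from $\sigma=1$ on. For $\sigma=1$ and large $L$, the count can be multiplied by a factor of order $\sqrt L\log L$. For $1<\sigma<2$ it can be polynomial in $1/\epsilon$. With a different stopping test, MINRES attains quadratic convergence and the optimal count together.

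**Keywords:** *Inexact Newton method, regularization, local error bound, conjugate gradient method, MINRES, oracle complexity.*

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in X} f(x),\tag{1}$$

where $X$ is $\mathbb R^n$ or a real Hilbert space and the minimizers need not be isolated. Nguyen and Tran [1], building on [2], regularize the Newton system by $\gamma\|\nabla f(x_k)\|^\sigma$ with $\sigma\in(0,1)$. They solve it by conjugate gradients (CG) up to a residual $\kappa\|\nabla f(x_k)\|^{1+\sigma}$, and prove superlinear convergence under a local error bound. Earlier results for convex problems are in [3,4], and recent results on outer rates at degenerate solutions are in [5,6].

The purpose of solving inexactly is to save work, but the theory of [1] counts only outer iterations. At a singular solution, the condition number of the $k$th system grows like $\|\nabla f(x_k)\|^{-\sigma}$. The usual CG estimate then allows a number of inner iterations polynomial in $1/\|\nabla f(x_k)\|$, capped only by the dimension. The bounds for regularized Newton-CG in [7,8] have this form. We therefore ask: *what does the superlinear convergence cost in Hessian-vector products, and how does the cost depend on $\sigma$?*

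Let $1/\mu$ be the error bound constant, let $\ell$ bound the Hessian, and put

$$\omega=\log\frac{\sqrt\ell+\sqrt\mu}{\sqrt\ell-\sqrt\mu}.$$

Even on quadratics, no deterministic method has a dimension-free count with a leading term smaller than $\omega^{-1}\log(\|\nabla f(x_0)\|/\epsilon)$; see [17] and Proposition 7. For an $L$-Lipschitz Hessian and starting points near a minimizer, we prove the following.

* For $0<\sigma<1$, the method attains this count up to an additive $O(\log\log(1/\epsilon))$, provided its tolerance is never set below $\epsilon/2$ (Theorem 4). Asymptotically, it also adapts to the nonzero spectrum of the Hessian at its limit (Theorem 5).
* For $1\le\sigma<2$, put $t=\|\nabla f(x_k)\|$ and $\Lambda=Lt^{1-\sigma}$. When $\Lambda$ is large, the worst-case cost of one MINRES solve has exact order $\sqrt\Lambda\,\log\Lambda\,\log(1/t)$. The lower bound holds for CG too, at every iteration of a convergent run (Theorem 8). So, within $(0,2)$, the exponents chosen in [1] are exactly those that give the optimal count for every $L$.
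* For $\sigma=1$, the loss comes from the stopping test. With another test, MINRES gives quadratic convergence at the optimal count (Theorem 4).

The methods that attain the optimal count use no knowledge of $\mu,\ell,L$ and need no eigenvalue computation.

The closest work is that of Rebjock and Boumal. They showed that the gradient aligns with the large eigenvalues of the Hessian [11]. They also showed that truncated CG initially ignores the small eigenvalues, which gives superlinear convergence of trust-region methods for forcing exponents below one [12]. We use both ideas, the second of which is also familiar from ill-posed problems [14].

On the side of cost, Lim and Roosta [9] obtained logarithmic operation counts for Newton-MR under the Polyak–Łojasiewicz condition, without the sharp constant. Kassing and Weissmann [10] showed that the heavy ball method, tuned with $\mu$ and $\ell$, has the local rate $e^{-\omega}$ up to an arbitrarily small loss. For nonsingular equations, the comparison of a Newton iteration with its inner solver goes back to Sherman [13]. To our knowledge, neither the optimal count for this method at singular solutions nor its breakdown at $\sigma=1$ was known.

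Section 2 describes the algorithm, Section 3 proves the optimal count, and Section 4 gives the worst-case examples.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** We write $\mathcal S$ for the set of minimizers, $\mathrm d(x)$ for the distance to $\mathcal S$, and $\lambda_{\min}$ for the bottom of the spectrum. For $0<\alpha_1<\alpha_2$, let

$$\omega(\alpha_1,\alpha_2)=\log\frac{\sqrt{\alpha_2}+\sqrt{\alpha_1}}{\sqrt{\alpha_2}-\sqrt{\alpha_1}},$$

which increases with $\alpha_1/\alpha_2$. The Chebyshev polynomial of degree $j$ for $[\alpha_1,\alpha_2]$, normalized to equal $1$ at $0$, is bounded on that interval by $2e^{-j\omega(\alpha_1,\alpha_2)}$.

> **Algorithm 1** ($k$th iteration)
>
> **Input:** $\sigma,\gamma,\kappa>0$, $\beta\ge1$, $\epsilon\ge0$, $\eta_{\min}\in[0,\epsilon/2]$ and $x_0\in X$.
>
> 1. Set $g_k=\nabla f(x_k)$ and $t_k=\|g_k\|$. Stop if $t_k\le\epsilon$.
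> 2. Set $\theta_k=\gamma t_k^\sigma$ and $\eta_k=\max\{\kappa t_k^{1+\sigma},\eta_{\min}\}$. Choose $0\le\delta_k\le\beta\max\{0,-\lambda_{\min}(\nabla^2f(x_k))\}$ and set $A_k=\nabla^2f(x_k)+(\delta_k+\theta_k)I$.
> 3. Apply CG or MINRES to $A_ks=-g_k$, starting from $0$. Let $s_k$ be the first iterate whose residual $r=g_k+A_ks$ satisfies
> $$\|r\|\le\eta_k.\tag{2}$$
> 4. Set $x_{k+1}=x_k+s_k$.

The local iteration of [1] is the case $\sigma<1$, $\eta_{\min}=0$, with $\nabla^2f(x_k)+\delta_kI\succeq0$. That paper also caps $\theta_k$ by a constant and $\eta_k$ by $\kappa\eta_{k-1}$. By (8) below, both caps are inactive when $x_0$ is close enough to a solution. We also allow $\delta_k=0$.

For $\sigma=1$ we consider the alternative test

$$\|A_kr\|\le\kappa t_k^2\quad\text{or}\quad\|r\|\le\eta_{\min}.\tag{3}$$

Tests on $\|Ar\|$ are standard for singular least-squares problems, and a related one is used in Newton-MR [9].

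Let $j_k$ be the number of inner iterations at step $k$, and let $N_K=j_0+\dots+j_{K-1}$. Each inner iteration costs one Hessian-vector product. Each outer iteration adds one gradient and, for (3), one more product.

After $j$ inner iterations, the residual is $r_j=p_j(A)g$, where $\deg p_j\le j$ and $p_j(0)=1$. Among such polynomials, MINRES minimizes $\|r\|$, and we denote the minimum by $\rho_j$. CG minimizes $\langle A^{-1}r,r\rangle$. For positive definite $A$ we use two standard facts [14,16].

* The zeros of $p_j$ lie in the convex hull of the spectrum of $A$, for both solvers.
* As long as the CG residuals are nonzero,

$$\rho_j^{-2}=\sum_{i=0}^j\|r_i^{\rm CG}\|^{-2}.\tag{4}$$

Identity (4) holds because the CG residuals are orthogonal and their affine combinations are exactly the residuals of degree at most $j$.

## 3. ASYMPTOTIC ANALYSIS OF THE ALGORITHM

Fix $x^*\in\mathcal S$ and constants $0<\mu<\ell$ and $L,R>0$.

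**Assumption 1.** On $B(x^*,R)$, the function $f$ is twice differentiable, $\|\nabla^2f\|\le\ell$, and $\nabla^2f$ is $L$-Lipschitz.

**Assumption 2.** On $B(x^*,R)$, we have $\mu\,\mathrm d(x)\le\|\nabla f(x)\|$.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $\mu,\ell,L,\beta,\gamma,\kappa,\sigma$, and $C$ may change from line to line. "Near $x^*$" means within a radius that depends only on these numbers and on $R$. Nothing depends on the dimension.

When studying one iteration, we drop the index $k$ and write $H=\nabla^2f(x)$ and $t=\|g\|>\epsilon$. Note that $t\le\ell\|x-x^*\|$. Put $a=2L/\mu$ and $b=6L/\mu^2$.

The first lemma is a quantitative form of results in [11].

**Lemma 1.** *For $x$ near $x^*$, the spectrum of $H$ lies in $[-at,at]\cup[\mu-at,\ell]$. The spectral projector $P$ of the first interval satisfies $\|Pg\|\le bt^2$.*

*Proof.* Choose $z\in\mathcal S$ with $\|x-z\|\le2\mathrm d(x)\le2t/\mu$, and let $H_z=\nabla^2f(z)\succeq0$. Suppose that $H_z$ has a spectral point $\lambda\in(0,\mu)$. Take $\lambda'\in(\lambda,\mu)$, the spectral projector $E$ of $H_z$ for $[\lambda/2,\lambda']$, and a unit vector $v$ in its range.

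Let $h>0$ be small. Every $z'\in\mathcal S$ with $\|z'-z\|\le2h$ satisfies $\|H_z(z'-z)\|\le2Lh^2$, and hence $\|E(z'-z)\|\le4Lh^2/\lambda$. Therefore $\mathrm d(z+hv)\ge h-4Lh^2/\lambda$. On the other hand, $\|\nabla f(z+hv)\|\le\lambda'h+Lh^2/2$. This contradicts Assumption 2 as $h\to0$.

So the spectrum of $H_z$ lies in $\{0\}\cup[\mu,\ell]$. The first claim follows from $\|H-H_z\|\le at$. Finally, $\|g-H(x-z)\|\le\frac L2\|x-z\|^2$ gives

$$\|Pg\|\le at\,\|x-z\|+\tfrac L2\|x-z\|^2\le bt^2.\qquad\square$$

Let $Q=I-P$ and $\Delta=\delta+\theta$, and note that $\delta\le\beta at$. The spectrum of $A$ lies in the union of

* the *cluster* $[\Delta-at,\Delta+at]\subset[-at,\mu/2)$, and
* the *bulk* $[\mu-at+\Delta,\ell+\Delta]\subset[\mu/2,2\ell]$.

Let $\mathcal T_j$ be the normalized Chebyshev polynomial of the bulk. The rate of the bulk is at least $\omega(\mu-at,\ell)\ge\omega-Ct$. The zeros of $\mathcal T_j$ are at least $\mu/2$, so $|\mathcal T_j|\le(1+2at/\mu)^j$ on the cluster. Thus, for $j\le t^{-1/2}$ and all $v$,

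$$\|Q\mathcal T_j(A)v\|\le3e^{-\omega j}\|Qv\|,\qquad \|P\mathcal T_j(A)v\|\le(1+Ctj)\|Pv\|\le2\|Pv\|.\tag{5}$$

In particular,

$$\rho_j\le3e^{-\omega j}t+2bt^2\qquad(j\le t^{-1/2}).\tag{6}$$

Fix the least integer $m$ with $3e^{-\omega m}\le1/4$. We also record that Taylor's formula gives

$$\|\nabla f(x+s)\|\le\|r\|+\Delta\|s\|+\tfrac L2\|s\|^2.\tag{7}$$

The next lemma bounds the cost of one step. The CG residual is not monotone, so we pass to it through (4).

**Lemma 2.** *Let $0<\sigma<1$, and use CG or MINRES with test (2). For $x$ near $x^*$, the number $j$ of inner iterations and the step $s$ satisfy*

$$j\le\omega^{-1}\log(t/\eta)+C,\qquad\|s\|\le Ct,\qquad\|\nabla f(x+s)\|\le\eta_{\min}+Ct^{1+\sigma}.\tag{8}$$

*Proof.* Since $at=o(\theta)$, the cluster lies in $[\frac34\theta,\frac32\theta]$. So $A$ is positive definite, and all zeros of the residual polynomials are at least $\frac34\theta$. These polynomials are therefore bounded by $1$ on the cluster, and

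$$\|Pr_i\|\le bt^2\quad\text{for all }i\text{ and both solvers}.\tag{9}$$

We have $\kappa t^{1+\sigma}\le\eta<t$. Put

$$j'=m+\lceil\omega^{-1}\log(5\sqrt m\,t/\eta)\rceil=O(\log(1/t)),$$

and suppose that $\|r_i^{\rm CG}\|>\eta$ for all $i\le j'$. By (4), $\rho_{j'}>\eta/\sqrt{j'+1}$, which exceeds $8bt^2$ for small $t$. Apply $\mathcal T_m(A)$ to the MINRES residual of index $j'-m$. By (5) and (9),

$$\rho_{j'}\le\tfrac14\rho_{j'-m}+2bt^2\le\tfrac14\rho_{j'-m}+\tfrac14\rho_{j'}.$$

Thus $\rho_{j'}\le\rho_{j'-m}/3$, and (4) yields

$$\tfrac89\rho_{j'}^{-2}\le\rho_{j'}^{-2}-\rho_{j'-m}^{-2}<m\eta^{-2}.$$

However, (6) gives $\rho_{j'}\le4e^{-\omega j'}t\le\frac45\eta/\sqrt m$. These two inequalities are incompatible. So CG stops by iteration $j'$, and MINRES stops no later.

From $s=A^{-1}(r-g)$ and (9), we get $\|Ps\|\le8bt^2/(3\theta)\le Ct$ and $\|Qs\|\le4t/\mu$. The last claim follows from (7). □

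For $\sigma=1$, the tolerance in (2) may lie below $\|Pg\|$. Test (3) avoids this. We show that MINRES then stops before its polynomial has a zero near the cluster, even when $A$ is indefinite or singular.

**Lemma 3.** *Let $\sigma=1$, and use MINRES with test (3). Then (8) holds for $x$ near $x^*$.*

*Proof.* The cluster now lies in $[-Ct,Ct]$. Put $\nu=\kappa/(4\ell)$, and define the constants $\vartheta,\zeta>0$ by

$$\vartheta^2(1+4b^2/\nu^2)=\tfrac12,\qquad \frac{\mu}{2\zeta}-1=\frac1\vartheta .$$

Call a real polynomial $p$ *admissible* if $p(0)=1$, $\deg p\le t^{-1/2}$, and $p$ has no complex zero of modulus at most $\zeta$. Factoring such a polynomial gives, for $\lambda$ in the cluster,

$$|p(\lambda)-1|\le C|\lambda|\deg p\le Ct^{1/2}.\tag{10}$$

Consequently,

$$\|Pp(A)g\|\le2bt^2,\qquad\|Pp(A)g\|^2=\|Pg\|^2+O(t^{9/2}).\tag{11}$$

If $p_i$ is admissible and the test fails at index $i$, then

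$$\|Qr_i\|>\nu t^2.\tag{12}$$

Indeed, otherwise $\|Ar_i\|\le2\ell\nu t^2+O(t^3)\le\kappa t^2$.

*Step 1: $p_i$ is admissible for every $i\le t^{-1/2}$ up to and including the stopping index.* This is clear for $i=0$. Suppose that $p_{i-1}$ is admissible, that the test fails at $i-1$, and that $p_i$ has zeros of modulus at most $\zeta$.

Delete the corresponding factors $1-\lambda/z$ from $p_i$. The result is an admissible polynomial $\tilde p$ of degree at most $i-1$. Each deleted factor has modulus at least $1/\vartheta>1$ on the bulk, so

$$\|Q\tilde p(A)g\|\le\vartheta\|r_i\|\le\vartheta\|r_{i-1}\|.$$

By minimality, $\|r_{i-1}\|\le\|\tilde p(A)g\|$. Apply (11) to both $p_{i-1}$ and $\tilde p$, and then use (12):

$$\|Qr_{i-1}\|^2\le\vartheta^2\|r_{i-1}\|^2+O(t^{9/2})\le\tfrac12\|Qr_{i-1}\|^2+O(t^{9/2}).$$

This contradicts (12) for small $t$.

*Step 2: the count.* Suppose that the test has failed at all indices up to some $i\le t^{-1/2}$. Apply $\mathcal T_m(A)$ to $r_i$. By (5), (11) and (12),

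$$\rho_i^2-\rho_{i+m}^2\ge\tfrac{15}{16}\|Qr_i\|^2-O(t^5)\ge\tfrac12\nu^2t^4.$$

At $i_0=\lceil\omega^{-1}\log(1/t)\rceil$, inequality (6) gives $\rho_{i_0}\le(3+2b)t^2$. So this decrease can occur only boundedly many times after $i_0$, and the solver stops by index $i_0+C$.

This proves the count in (8) when $\eta_{\min}<4bt^2$, since then $\eta\le Ct^2$. When $\eta_{\min}\ge4bt^2$, we have $\eta\le C\eta_{\min}$. In that case (6) shows that the second test in (3) holds by index $\lceil\omega^{-1}\log(6t/\eta_{\min})\rceil$.

*Step 3: the step.* Write $s=q(A)g$ with $q(\lambda)=(p_j(\lambda)-1)/\lambda$. By (10), $\|Ps\|\le Cjt^2\le Ct$. Also $\|Qs\|\le4t/\mu$. At termination, either $\|r\|\le\eta_{\min}$ or $\|r\|\le2bt^2+2\kappa t^2/\mu$. Now apply (7). □

The costs of the outer steps telescope, which gives the main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 in one of the following settings:*

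*(I) $0<\sigma<1$, with CG or MINRES and test (2);*

*(II) $\sigma=1$, with MINRES and test (3).*

*There are $R_0,C>0$, independent of the dimension, such that the following hold for all $x_0\in B(x^*,R_0)$.*

*(a) After any number $K$ of outer iterations, $t_K\le C^Ke^{-\omega N_K}t_0$.*

*(b) If $0<\epsilon<t_0$, the algorithm stops after $K\le1+\log\log(1/\epsilon)/\log(1+\sigma)$ outer iterations. With $\eta_{\min}=\epsilon/2$,*

$$N_K\le\frac1\omega\log\frac{t_0}{\epsilon}+C\log\log\frac1\epsilon.\tag{13}$$

*With $\eta_{\min}=0$, the same bound holds with $\epsilon^{1+\sigma}$ in place of $\epsilon$ in the first term.*

*(c) If $\epsilon=0$, the iterates either reach $\mathcal S$ or converge to some $\hat x\in\mathcal S$, with $\|x_{k+1}-\hat x\|\le C\|x_k-\hat x\|^{1+\sigma}$.*

*Proof.* If $t_k>\epsilon$, then $\eta_{\min}\le t_k/2$, so (8) gives $t_{k+1}\le\frac34t_k$ and $\|s_k\|\le Ct_k$. For small $R_0$, induction shows that all iterates stay in the region where (8) holds.

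Whenever $t_{k+1}>\epsilon$, we have $\eta_{\min}\le t_{k+1}/2$, so $t_{k+1}\le C_1t_k^{1+\sigma}$ for a constant $C_1\ge1$. Shrink $R_0$ so that $C_1^{1/\sigma}t_0\le e^{-e}$. Then $t_k\le\exp(-(1+\sigma)^k)$ as long as $t_k>\epsilon$. This bounds $K$.

By (8), we also have $t_{k+1}\le C\eta_k$. Summing the counts gives

$$N_K\le\frac1\omega\sum_{k<K}\log\frac{t_k}{\eta_k}+CK\le\frac1\omega\log\frac{t_0}{\eta_{K-1}}+CK.$$

Part (a) follows from $t_K\le C\eta_{K-1}$. Part (b) follows from $\eta_{K-1}\ge\max\{\eta_{\min},\kappa\epsilon^{1+\sigma}\}$.

If $\epsilon=0$, the steps are summable and the limit $\hat x$ belongs to $\mathcal S$ by Assumption 2. Moreover, $t_k/\ell\le\|x_k-\hat x\|\le Ct_k$, which gives (c). □

In setting (I), part (c) is the convergence result of [1].

The method also benefits from finer spectral information, which it is not given. For a compact set $\Sigma\subset(0,\infty)$, define

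$$\omega_\Sigma=\sup\Big\{-\frac1{\deg p}\log\max_\Sigma|p|:\ p\text{ real and nonconstant},\ p(0)=1\Big\}\in(0,\infty].$$

This is the classical asymptotic rate of Krylov methods for a nonsingular system with spectrum $\Sigma$ [18]. It is infinite when $\Sigma$ has zero capacity, for instance when $\Sigma$ is countable.

**Theorem 5.** *In setting (I) of Theorem 4, let $\epsilon=0$ and suppose that the sequence is infinite. Let $\Sigma$ be the nonzero spectrum of $\nabla^2f(\hat x)$. Then*

$$\limsup_{K\to\infty}\frac{N_K}{\log(1/t_K)}\le\frac1{\omega_\Sigma}.$$

*If $\Sigma$ is finite, then $j_k\le|\Sigma|$ for all large $k$. In $\mathbb R^n$, the inner iteration count is thus eventually at most the number of distinct nonzero eigenvalues at the limit.*

*Proof.* Since $\|x_k-\hat x\|\le Ct_k$, the bulk part of the spectrum of $A_k$ lies within $Ct_k$ of $\Sigma+\Delta_k$. Fix $0<\omega'<\omega_\Sigma$ and a polynomial $p$ of degree $e\ge1$ with $p(0)=1$ and $|p|<\exp(-\omega'e)$ on $\Sigma$. For large $k$, the same bound holds on the bulk part of the spectrum of $A_k$.

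On the cluster, $|p|^i\le2$ for $i=O(\log(1/t_k))$ and large $k$. For these $i$,

$$\rho_{ie}\le\exp(-\omega'ie)\,t_k+2bt_k^2.$$

By (4), $\min_{i\le j}\|r_i^{\rm CG}\|\le\sqrt{j+1}\,\rho_j$. Hence both solvers satisfy $j_k\le(\sigma/\omega'+o(1))\log(1/t_k)$. Since $\sigma\log(1/t_k)\le\log(t_k/t_{k+1})+C$, summation proves the first claim.

If $\Sigma$ is finite, use $p(\lambda)=\prod_{\xi\in\Sigma}(1-\lambda/(\xi+\Delta_k))$. It is $O(t_k)$ on the bulk part of the spectrum and bounded by $1$ on the cluster. So $\rho_{|\Sigma|}=O(t_k^2)=o(\eta_k)$, and (4) gives the claim. The constants in this paragraph may depend on $\Sigma$. □

## 4. WORST-CASE EXAMPLES

Given an interval, let $\xi_1,\dots,\xi_M$ be the zeros of its Chebyshev polynomial of degree $M$. We call them its *nodes*, and put $\|p\|_M^2=\frac1M\sum_ip(\xi_i)^2$.

**Lemma 6.** *For the nodes of $[\alpha_1,\alpha_2]$, a polynomial $p$ of degree at most $N<M$, a point $\xi<\alpha_1$ and an integer $J\ge0$,*

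$$|p^{(J)}(\xi)|\le\sqrt{2(N+1)}\Big(\frac N{\alpha_1-\xi}\Big)^Je^{N\omega(\alpha_1-\xi,\,\alpha_2-\xi)}\|p\|_M.$$

*Proof.* Let $T_i$ be the Chebyshev polynomials of the interval, with maximum $1$ on it. The polynomials $1,\sqrt2T_1,\dots,\sqrt2T_N$ are orthonormal for $\|\cdot\|_M$. We have $|T_i(\xi)|=\cosh(i\,\omega(\alpha_1-\xi,\alpha_2-\xi))$. Since the zeros of $T_i$ lie in the interval, $|T_i^{(J)}(\xi)|\le(i/(\alpha_1-\xi))^J|T_i(\xi)|$. Expand $p$ in this basis and apply the Cauchy–Schwarz inequality. □

### 4.1. Optimality of the leading term

The following bound is classical [17]. We prove the form needed to compare with (13).

**Proposition 7.** *Consider a deterministic method that starts at $0$ and makes $N$ queries for function values, gradients or Hessian-vector products. For every $t_0>0$, there is a convex quadratic on $\mathbb R^{2N+3}$ satisfying Assumptions 1 and 2, with $\|\nabla f(0)\|=t_0$, whose gradient at the output has norm at least $t_0e^{-\omega(N+1)}/\sqrt{2N+4}$.*

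*Proof.* Let $M=N+2$. Let $T$ be the Jacobi matrix whose eigenvalues are the $M$ nodes of $[\mu,\ell]$, with equal spectral weights for the first basis vector $e_1$. Put

$$f(x)=\tfrac12\langle TV^\top x,V^\top x\rangle+t_0\langle e_1,V^\top x\rangle,$$

where $V$ has orthonormal columns $v_1,\dots,v_M$.

Let $w_i$ be the $i$th query point, or the direction if the query is a Hessian-vector product. Let $w_{N+1}$ be the output. Choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to $w_1,\dots,w_i$. The $i$th answer involves only $v_1,\dots,v_{i+1}$, so this choice is consistent.

Then $V^\top w_{N+1}\in\operatorname{span}\{e_1,\dots,e_{N+1}\}$. The final gradient is therefore $t_0Vp(T)e_1$, with $p(0)=1$ and $\deg p\le N+1$. Its norm is $t_0\|p\|_M$, and Lemma 6 applies with $J=0$ and $\xi=0$. □

So (13) is optimal up to an additive $O(\log\log(1/\epsilon))$.

### 4.2. The cost of the residual test for $\sigma\ge1$

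For $\sigma\ge1$, test (2) can force the solver to reduce the component of the residual in the cluster. Each zero that it places there costs order $\log(1/t)$ iterations on the bulk. Upper bounds of this kind come from products of Chebyshev polynomials [15]. We show that the cost is actually incurred.

**Theorem 8.** *Let $1\le\sigma<2$ and $\epsilon=0$. Use test (2), with $\nabla^2f(x_k)+\delta_kI\succeq0$, and put $\Lambda_k=Lt_k^{1-\sigma}$. There are $c_1,c_2,\Lambda_0>0$, depending only on $\mu,\ell,\beta,\gamma,\kappa,\sigma$, with the following properties.*

*(a) Under Assumptions 1 and 2, if $x_k$ is near $x^*$ and $\Lambda_k\ge\Lambda_0$, then MINRES satisfies*

$$j_k\le c_2\sqrt{\Lambda_k}\,\log\Lambda_k\,\log(1/t_k).$$

*(b) Let $L>0$, with $L\ge\Lambda_0$ if $\sigma=1$. Fix CG or MINRES, and let $R_0>0$. There are a function $f$ on a separable Hilbert space, satisfying Assumptions 1 and 2 on the whole space, and a point $x_0\in B(x^*,R_0)$, such that the iterates converge to a minimizer, $t_{k+1}\asymp t_k^2$, and*

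$$j_k\ge c_1\sqrt{\Lambda_k}\,\log\Lambda_k\,\log(1/t_k)\quad\text{for every }k.\tag{14}$$

*Any finite number of these iterations also occurs for a function on some $\mathbb R^n$ with the same constants.*

*Proof.* Here constants do not depend on $L$ unless written $C_L$. The required smallness of $t$ may depend on $L$.

**(a)** The cluster part of the spectrum lies in $[\theta,\theta+(\beta+1)at]$. The ratio of these endpoints is $O(\Lambda)$, and $bt^2/\eta=O(\Lambda)$. So a normalized Chebyshev polynomial of this interval, of degree $J=O(\sqrt\Lambda\log\Lambda)$, reduces $Pg$ to norm at most $\eta/2$. On the bulk, it is bounded by $(2\ell/\theta)^J$.

Multiply it by the normalized Chebyshev polynomial of $[\mu/2,2\ell]$ of a suitable degree $O(J\log(1/t))$. This factor is bounded by $1$ on the cluster, and the product reduces $Qg$ to norm at most $\eta/2$. This proves (a).

**(b)** *Construction.* Let $\mu'<\ell'$ trisect $[\mu,\ell]$. Put $X=U\oplus Y$, where

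$$U=\bigoplus_{k\ge0}U_k,\qquad Y=\mathbb R\oplus\bigoplus_{k\ge0}Y_k,\qquad U_k=Y_k=\mathbb R^{M_k}.$$

The dimensions $M_k$ are chosen inductively. Let $D$ vanish on $U$, equal $\mu'$ on the summand $\mathbb R$, and be diagonal on $Y_k$ with the nodes of $[\mu',\ell']$ as entries. For $x=(u,y)$, we shall take

$$f(x)=\tfrac12\langle Dy,y\rangle+\sum_{k\ge0}\phi_k(x),\qquad x^*=0.$$

Let $x_0\ne0$ be a sufficiently small vector in the summand $\mathbb R$.

Suppose that $x_k=(u_k,y_k)$ has been constructed, has no component in blocks of index $k$ or higher, and satisfies $h_k:=\|y_k\|>0$. Let $v_k\in U_k\oplus Y_k$ have all coordinates equal to $M_k^{-1/2}$. Let $E_k$ be diagonal on $U_k$ with the nodes of $[0,1]$ as entries, and zero elsewhere. Fix a smooth function $\psi$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Define

$$\phi_k(x)=\alpha Lh_k^3\,\psi(\|w\|^2)\Big(\langle v_k,w\rangle+\tfrac12\langle E_kw,w\rangle\Big),\qquad w=\frac{x-x_k}{h_k}.$$

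Here $\alpha>0$ is an absolute constant, so small that $\|\nabla^i\phi_k\|\le Lh_k^{3-i}$ for $i=0,\dots,3$. The support of $\phi_k$ lies in $\{h_k/2\le\|y\|\le3h_k/2\}$.

We check below that $0<h_{k+1}\le h_k/4$. The supports are then disjoint, and

$$g_k=Dy_k+\alpha Lh_k^2v_k,\qquad\nabla^2f(x_k)=D+\alpha Lh_kE_k\succeq0.$$

So $\delta_k=0$ and $\mu h_k\le t_k\le\ell h_k$. The number $t_k$ does not depend on $M_k$, so $M_k$ may be chosen in terms of $t_k$. The matrix $A_k$ is diagonal, so $x_{k+1}$ involves only blocks of index at most $k$.

*Convergence.* Drop the index $k$. For small $h_0$ we have $\Lambda\ge\Lambda_0$. Also

$$\frac{\eta}{\alpha Lh^2}\le\frac{\kappa\ell^2}{\alpha\Lambda}\le\frac12\tag{15}$$

if $\Lambda_0$ is large. The $Y$ component of $r=g+As$ gives

$$Dy_{k+1}=r^Y-\alpha Lh^2v_k^Y-\theta s^Y,\qquad\|s^Y\|\le2t/\mu.$$

Since $\sigma\ge1$, it follows that $h_{k+1}\le C_Lh_k^2\le h_k/4$. The $Y_k$ component, together with (15), gives $h_{k+1}\ge\|s^{Y_k}\|\ge\alpha Lh_k^2/(4\ell)$. Thus the induction continues and $t_{k+1}\asymp t_k^2$. Finally, $\|s^U\|\le2\alpha Lh^2/\theta\le C_Lt^{2-\sigma}$. Since $\sigma<2$, the steps are summable, and the limit lies in $U$.

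*The assumptions.* The partial sums of $\sum\phi_k$ have third derivative bounded by $L$. They converge uniformly together with their first two derivatives. So $\nabla^2f$ is $L$-Lipschitz.

The sum vanishes for $\|y\|>3h_0/2$. Its value, gradient and Hessian are bounded by $8L\|y\|^3$, $4L\|y\|^2$ and $Lh_0$, respectively. For small $h_0$, it follows that $\mathcal S=U$, that $\|\nabla^2f\|\le\ell$, and that $\|\nabla f(x)\|\ge\mu\|y\|=\mu\,\mathrm d(x)$.

*The count.* Let $W=\alpha Lh$ and $C'=2\sqrt{\gamma\ell/\alpha}$. Then

$$\omega(\theta,W+\theta)=2\operatorname{arsinh}\sqrt{\theta/W}\le C'/\sqrt\Lambda.\tag{16}$$

Put

$$J=\Big\lceil\frac{\sqrt\Lambda\log\Lambda}{2C'}\Big\rceil,\qquad\omega_1=\omega\big(\tfrac32\mu',\,\ell'+\tfrac12\mu'\big),$$

and choose $M_k>J\log(1/t)$. Suppose that the solver stops after

$$N\le\frac{J\log(1/t)}{2\omega_1+2}$$

iterations. Let $\tilde p(\xi)=p_N(\xi+\theta)$, so that $\tilde p(-\theta)=1$.

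Consider the components of the residual in $U_k$ and $Y_k$. By (15), the norm $\|\tilde p\|_{M_k}$ is at most $\kappa\ell^2/(\alpha\Lambda)\le1$, both for the nodes of $[0,W]$ and for the nodes of $[\mu',\ell']$.

Let $\pi$ be the Taylor polynomial of $\tilde p$ of degree $J-1$ at $-\theta$. For small $t$, we have $[-\theta,W]\subset[-\mu'/2,\mu'/2]$. Apply Lemma 6 to the interval $[\mu',\ell']$, and use $\sqrt{2(N+1)}\le2e^N$ and $J!\ge(J/e)^J$. On $[0,W]$ we obtain

$$|\tilde p-\pi|\le2\Big(\frac{2e(W+\theta)N}{\mu'J}\Big)^Je^{(\omega_1+1)N}\le2\big(C_Lt^{1/2}\log(1/t)\big)^J\le2e^{-J}\le\frac1\Lambda,$$

provided $t$ is small and $\Lambda_0$ is large.

Hence $\|\pi\|_{M_k}\le(1+\kappa\ell^2/\alpha)/\Lambda$ for the nodes of $[0,W]$, while $\pi(-\theta)=1$. Apply Lemma 6 to this interval, with derivative order zero. By (16),

$$1\le\sqrt{2J}\,e^{(J-1)C'/\sqrt\Lambda}\,\frac{1+\kappa\ell^2/\alpha}{\Lambda}\le\Big(1+\frac{\kappa\ell^2}\alpha\Big)\sqrt{\frac{2J}\Lambda}.$$

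The right-hand side tends to $0$ as $\Lambda\to\infty$, so this is impossible for large $\Lambda_0$. This proves (14).

Keeping only finitely many blocks and the corresponding $\phi_k$ gives the finite-dimensional statement. □

To compare with Theorem 4, run the example with target accuracy $\epsilon=\kappa t_k^{1+\sigma}$. Any floor $\eta_{\min}\le\epsilon/2$ is inactive through iteration $k$, so the run costs at least $j_k$. Along these values of $\epsilon$, the total count is therefore at least

$$\frac{c_1}2\sqrt L\,\log L\,\log\frac\kappa\epsilon\quad\text{if }\sigma=1,\qquad\qquad c\,\epsilon^{-\frac{\sigma-1}{2\sigma+2}}\log^2\frac1\epsilon\quad\text{if }1<\sigma<2,$$

where $c>0$ does not depend on $\epsilon$. The leading term of (13), in contrast, does not depend on $L$. In particular, for $\sigma=1$ and large $L$, replacing test (2) by test (3) reduces the worst-case cost of MINRES by a factor of order at least $\sqrt L\log L$, and keeps the convergence quadratic.

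## 5. CONCLUSION

Near a minimizer with a Lipschitz Hessian and a local error bound, the inexact regularized Newton method with $\sigma<1$ is not slowed down by its vanishing regularization. With a tolerance floor at the target accuracy, its Hessian-vector count is optimal up to an additive doubly logarithmic term. With the residual test, this property is lost at $\sigma=1$, and the cost can be polynomial for $1<\sigma<2$. A test on $\|Ar\|$ recovers the optimal count with quadratic convergence.

All results are local and concern unpreconditioned solvers in exact arithmetic. For $\sigma\ge1$ with the residual test, the matching upper bound is proved only for MINRES. We do not know whether the additive term in (13) can be removed by a method that does not know $\mu$ and $\ell$.
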